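# A proximal-Newton method and spectral oracle-complexity bounds for convex optimization in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a convex function on a real Hilbert space with a minimizer of norm at most $D$. Suppose that $\pm(\nabla^2f(x)-\nabla^2f(y))\preceq\|P(x-y)\|\,Q$, where each of $P$ and $Q$ is a positive compact operator plus a nonnegative multiple of the identity, with nonincreasing eigenvalues $p_j$ and $q_j$. We give a proximal-Newton method that is told $P$, $D$ and a tolerance $\rho$, but not $Q$, and minimizes $f$ to within $\rho$ using

$$\mathcal O\Big(1+\sum_{j\ge1}\log^+\frac{p_jq_jD^3}{j^{7/2}\rho}\Big)$$

evaluations of $(f,\nabla f,\nabla^2f)$. For $Q=P^2$ we prove, for every spectrum, that no deterministic method improves this bound by more than an absolute constant. For $P=I$ the same holds up to a logarithmic factor. In particular, the decay $p_jq_j=\mathcal O(j^{-\alpha})$ improves the rate $k^{-7/2}$, which is optimal for a scalar Lipschitz constant, to $k^{-7/2-\alpha}$. Only oracle calls are counted.

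**Mathematics Subject Classification:** 90C25, 90C60, 49M15.

**Keywords** Smooth convex optimization · Proximal-Newton method · Oracle complexity · Compact operators · Inscribed ellipsoids

## 1 Introduction

We study how many second-order evaluations are needed to minimize a twice continuously differentiable convex function $f$ on a real Hilbert space $\mathcal H$. Marques Alves and Svaiter [10] treated this problem for an $L$-Lipschitz Hessian. When the initial level set is bounded, their proximal-Newton method reaches accuracy $\rho$ in $\mathcal O(\rho^{-1/2}+\log(1/\rho))$ iterations. They analyze it as a large-step proximal point method with the relative error criterion of [16].

If a solution has norm at most $D$, the best possible dimension-free bound for deterministic methods is of order $(LD^3/\rho)^{2/7}$. Monteiro and Svaiter [11] attained it up to a logarithm, which was removed in [2,8], and the lower bound is in [1]. Recent papers study acceleration with one linear system per iteration [4] and inexact or infrequently evaluated Hessians [3,19]. All these bounds describe the variation of the Hessian by one number.

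In many infinite-dimensional problems the nonlinearity acts through a compact operator, and one number cannot record this. For linear equations, compactness is known to speed up the conjugate gradient method [18]. To measure its effect on Newton-type methods, we assume that

$$|\langle(\nabla^2f(x)-\nabla^2f(y))h,h\rangle|\le\|P(x-y)\|\,\langle Qh,h\rangle\qquad\forall x,y,h\in\mathcal H. \tag{1}$$

Here $P$ and $Q$ are *admissible*: each is nonzero and is the sum of a positive semidefinite compact operator and a nonnegative multiple of $I$. Their eigenvalues are denoted by $p_1\ge p_2\ge\cdots$ and $q_1\ge q_2\ge\cdots$, continued by zeros if $\dim\mathcal H<\infty$. The usual assumption is the case $P=I$, $Q=LI$. Two further examples follow, and a continuous convex quadratic may be added to $f$ in either.

(i) Let $f(x)=g(Wx)$, where $W$ is a compact operator between Hilbert spaces and $g$ is convex with $L$-Lipschitz Hessian. Then (1) holds with $P=L^{1/3}(W^*W)^{1/2}$ and $Q=P^2$.

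(ii) Let $f$ be an average of functions $\ell_i(\langle a_i,x\rangle)$, where $\|a_i\|\le1$ and each $\ell_i$ is convex with $L$-Lipschitz second derivative. Then (1) holds with $P=I$ and $Q$ equal to the average of the $L\,a_i\otimes a_i$. Since $\operatorname{tr}Q\le L$, we have $q_j\le L/j$.

Our results are expressed in terms of

$$\mathcal N:=\sum_{j\ge1}\log^+\frac{p_jq_jD^3}{j^{7/2}\rho}. \tag{2}$$

Theorem 4.1 shows that a method which is given $P$, $D$ and $\rho$ stops with a $\rho$-minimizer after $\mathcal O(1+\mathcal N)$ oracle calls. In example (ii) this is $\mathcal O(1+(LD^3/\rho)^{2/9})$, whatever the dimension and the number of terms. Theorem 4.2 gives a matching deterministic lower bound for every admissible $P$ when $Q=P^2$. As a special case, we obtain the order of the deterministic complexity of the usual class in every finite dimension. We also show that a Lipschitz condition in the trace norm, without a fixed dominating operator, does not improve the exponent $2/7$.

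The method combines large proximal steps with a penalized, dimension-free form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [17], whose volume estimate is the model for Lemma 2.1. Evaluating $f$ between the best point and a localization center is an idea from accelerated level and contracting methods [9,5]. Giving extra weight to the objective constraint goes back to Renegar [14]. The Newton step is that of Nesterov and Polyak [13], taken in a metric that is learned by space dilations in the sense of Shor [15].

The lower bound uses a resisting oracle of Nemirovsky–Yudin type [12]. Smoothed maxima were used for such bounds in [7,6]. Here a nested, one-sided smoothing avoids logarithmic losses.

**Contents.** Section 2 analyzes an inexact proximal point method whose centers come from inscribed ellipsoids. Section 3 implements its steps with Hessians. Section 4 proves the main upper and lower bounds. The appendix constructs the smooth maximum and proves the statements of Section 2.

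**Notation.** An *oracle call* returns $(f,\nabla f,\nabla^2f)$ at one point. We put $\log^+t=\log\max\{t,1\}$ and $(a\otimes b)h=\langle b,h\rangle a$. The positive part of a self-adjoint operator $X$ is $X^+$, and $\|\cdot\|_{\rm tr}$ is the trace norm. A *metric* is a self-adjoint operator $B\succeq I$ such that $B-I$ has finite rank. For vectors $h,v$ and a self-adjoint operator $E$, set

$$\|h\|_B=\langle Bh,h\rangle^{1/2},\qquad \|v\|_{B^{-1}}=\langle B^{-1}v,v\rangle^{1/2},\qquad \|E\|_B=\sup_{\|h\|_B\le1}|\langle Eh,h\rangle|.$$

Determinants are taken only of finite-rank perturbations of $I$, so the usual matrix identities apply.

## 2 An inexact proximal point method with ellipsoidal centers

Throughout this section, $f:\mathcal H\to\mathbb R$ is a continuous convex function with a minimizer $\bar x$, and $r,\eta>0$ are fixed.

We localize a solution and its value together, in $\mathcal H\times\mathbb R$. Let $\mathbb B$ be the closed unit ball of this space. An *ellipsoid* is a set $\mathcal E=w+S^{1/2}\mathbb B$, where $w=(c,t)$, the operator $S$ is self-adjoint, positive and invertible, and $S-r^2I$ has finite rank. Thus

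$$\mathcal E\subset\{\langle a,\cdot\rangle\le b\}\iff\langle a,w\rangle+\langle Sa,a\rangle^{1/2}\le b. \tag{3}$$

Let $S_{\mathcal H}$ be the compression of $S$ to $\mathcal H$, and define

$$\Phi(\mathcal E):=\frac{\|c\|^2}{r^2}+\operatorname{tr}\Big(\frac{S_{\mathcal H}}{r^2}-I\Big)-\log\det\frac S{r^2}. \tag{4}$$

The four statements of this section are proved in Appendix A.2.

**Lemma 2.1** *Let $\mathcal E,\mathcal E'$ be ellipsoids with centers $w,w'$, contained in a polyhedron $\Omega$. Then $\Omega$ contains an ellipsoid $\mathcal E''$ with center $(w+w')/2$ such that*

$$\Phi(\mathcal E'')\le\tfrac12\big(\Phi(\mathcal E)+\Phi(\mathcal E')\big).$$

*If $w\notin\operatorname{int}\mathcal E'$, the right-hand side can be lowered by $\log(9/8)$.*

Put $\Gamma:=4r^3/\eta$ and consider the convex decreasing function

$$\omega(\delta):=2\sqrt{\Gamma/\delta}-\log\delta\qquad(\delta>0).$$

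For an iterate $x_k$ and an ellipsoid with center $(c,t)$, where $t<f(x_k)$, let

$$\Psi_k(\mathcal E):=\Phi(\mathcal E)+\omega\big(f(x_k)-t\big).$$

---

**Algorithm 1** A large-step proximal point method with ellipsoidal centers

**0)** Take $x_0\in\mathcal H$, $\Delta>0$ and a metric $B_0$. Put $\underline f=f(x_0)-\Delta$, $\Omega_0=\mathcal H\times[\underline f,f(x_0)]$ and $k=1$.

**1)** Minimize $\Psi_{k-1}$ over the ellipsoids contained in $\Omega_{k-1}$. Let $(c_k,t_k)$ be the center of a minimizer, and put

$$\delta_k=f(x_{k-1})-t_k,\qquad\tau_k=\frac1{1+\sqrt{\Gamma/\delta_k}},\qquad z_k=(1-\tau_k)x_{k-1}+\tau_kc_k. \tag{5}$$

**2)** Find a metric $B_k\succeq B_{k-1}$, a number $\lambda_k>0$, a point $y_k=z_k+s_k$ and $v_k\in\partial f(y_k)$ such that either $v_k=0$ or

$$\|\lambda_kv_k+B_ks_k\|_{B_k^{-1}}\le\tfrac12\|s_k\|_{B_k},\qquad\lambda_k\|s_k\|_{B_k}\ge\eta. \tag{6}$$

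If $v_k=0$, return $y_k$.

**3)** **(3.a)** If $f(y_k)\le f(x_{k-1})-\tau_k\delta_k/2$, put $x_k=y_k$ and

$$\Omega_k=\{(u,t)\in\Omega_{k-1}:t\le f(x_k)\}.$$

**(3.b)** Otherwise put $x_k=x_{k-1}$ and

$$\Omega_k=\{(u,t)\in\Omega_{k-1}:\ t\ge f(y_k)+\langle v_k,u-y_k\rangle-r\|v_k\|_{B_k^{-1}}\}. \tag{7}$$

**4)** If $f(x_k)\le\underline f$, stop. Otherwise increase $k$ by one and return to step 1.

---

**Remarks.** 1) Conditions (6) are variable metric versions of the relative error and large-step conditions of [10]. 2) The number $\underline f$ is a target value and need not be a lower bound for $f$. 3) Step 1 makes no oracle calls. By the proof of the next lemma, it reduces to a space of dimension at most $k$, where it is a convex program in $(w,S^{1/2})$.

**Lemma 2.2** *If $x_k$ has been generated and $f(x_k)>\underline f$, then $\Psi_k$ attains a finite minimum $\psi_k$ over the ellipsoids contained in $\Omega_k$. Moreover,*

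$$\psi_0\ge\omega(\Delta)-2\log\frac\Delta{2r}.$$

Both branches of step 3 raise this minimum by an absolute constant.

**Proposition 2.1** *If $k\ge1$, $x_k$ has been generated and $f(x_k)>\underline f$, then $\psi_k\ge\psi_{k-1}+1/9$.*

**Theorem 2.1** *Let $\rho>0$. If Algorithm 1 generates $x_k$ and $f(x_k)\ge\max\{f(\bar x),\underline f\}+\rho$, then*

$$\frac k9\le\frac{\|\bar x\|^2}{r^2}+\log\det B_k+4\sqrt{\frac{2r^3}{\eta\rho}}+3\log\frac\Delta\rho+1. \tag{8}$$

The third term has the form of the leading term in [10], with the free parameter $r$ replacing the diameter of the level set. The metric enters (8) only through its determinant. It can therefore be very large in a few directions at little cost.

## 3 A variable metric proximal-Newton method

Assume now that $f$ is convex, twice continuously differentiable, satisfies (1), and has a minimizer $\bar x$ with $\|\bar x\|\le D$, where $D>0$. Fix $M>0$ and put $\eta=1/(28M)$.

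Given a metric $B$ and a point $z$ with $\nabla f(z)\ne0$, the *trial step* is

$$s=\operatorname*{argmin}_{h\in\mathcal H}\Big\{\langle\nabla f(z),h\rangle+\frac12\langle\nabla^2f(z)h,h\rangle+\frac1{3\eta}\|h\|_B^3\Big\}. \tag{9}$$

It exists and is unique by coercivity and strict convexity, and it is nonzero. With $\lambda=\eta/\|s\|_B$, it solves the proximal-Newton system $(\lambda\nabla^2f(z)+B)s=-\lambda\nabla f(z)$. Let

$$e:=\nabla f(z+s)-\nabla f(z)-\nabla^2f(z)s.$$

We *accept* the step if

$$\|e\|_{B^{-1}}\le14M\|s\|_B^2. \tag{10}$$

Since $\lambda\nabla f(z+s)+Bs=\lambda e$, an accepted step satisfies (6). Computing and testing a trial step takes at most two oracle calls.

After a rejection we enlarge the metric. Let $E$ be self-adjoint with $\|E\|_B>4$. A *dilation of $B$ for $E$* is the update

$$B_+=B+Bh\otimes Bh,\qquad\text{where }\|h\|_B=1,\quad|\langle Eh,h\rangle|\ge\tfrac34\|E\|_B.$$

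It satisfies

$$B\preceq B_+\preceq2B,\qquad\det B_+=2\det B. \tag{11}$$

**Lemma 3.1** *Let $K\succeq0$ have finite rank, and suppose that $\pm E\preceq I+K$. Then every dilation of $B$ for $E$ satisfies*

$$\frac{\det(B_++K)}{\det B_+}\le\frac{31}{32}\,\frac{\det(B+K)}{\det B}.$$

*Proof* Put $g=(B+K)^{-1}Bh$ and $\gamma=1-\langle Bg,h\rangle$. From $B(h-g)=Kg$ we get

$$\gamma=\|h-g\|_B^2+\langle Kg,g\rangle,\qquad\langle(B+K)g,g\rangle=1-\gamma\le1.$$

Hence $\|h-g\|_B\le\sqrt\gamma$, $\|g\|_B\le1$ and $|\langle Eg,g\rangle|\le1$. With $\nu=\|E\|_B>4$,

$$\tfrac34\nu\le|\langle Eg,g\rangle|+|\langle E(h-g),h+g\rangle|\le\tfrac14\nu+2\nu\sqrt\gamma.$$

Thus $\gamma\ge1/16$. The rank-one determinant formula gives $\det(B_++K)=(2-\gamma)\det(B+K)$, and (11) completes the proof. □

A rejected step need not show a large Hessian difference between its endpoints. The following bisection finds such a difference along the step. Its stopping rule lets us charge the oracle calls to the dilations.

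**Repair procedure.** The input is a rejected trial step $(z,s,B)$. Put

$$u=\frac{B^{-1}e}{\|e\|_{B^{-1}}},\qquad\varphi(t)=\langle\nabla f(z+ts),u\rangle,\qquad[a_0,b_0]=[0,1],\qquad B'=B.$$

For $j=0,1,\dots$, do the following.

(a) Form

$$E_j=\frac{\nabla^2f(z+b_js)-\nabla^2f(z+a_js)}{2^{-j}M\|s\|_B}.$$

While $\|E_j\|_{B'}>4$, replace $B'$ by a dilation of $B'$ for $E_j$.

(b) If this repair has made more than $j/2$ dilations in total, return $B'$.

(c) Call the oracle at $z+\frac12(a_j+b_j)s$. Let $[a_{j+1},b_{j+1}]$ be a half of $[a_j,b_j]$ on which the increment of $\varphi$ is largest.

**Lemma 3.2** *Suppose that, for a metric $B_0$ and a finite-rank operator $K\succeq0$,*

$$\pm\big(\nabla^2f(x)-\nabla^2f(y)\big)\preceq M\|x-y\|_{B_0}(I+K)\qquad\forall x,y\in\mathcal H. \tag{12}$$

*Consider any sequence of trial steps in which the metric starts at $B_0$, each rejection is followed by a repair, and the metric changes only in repairs. Then:*

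(a) *there are at most $32\log\det(I+K)$ dilations in total;*

(b) *every repair terminates;*

(c) *rejected steps and their repairs use at most $96\log\det(I+K)$ oracle calls in total.*

*Proof* (a) All the metrics dominate $B_0$, so (12) gives $\pm E_j\preceq I+K$ in every repair. For any metric $B$,

$$1\le\frac{\det(B+K)}{\det B}=\det(I+K^{1/2}B^{-1}K^{1/2})\le\det(I+K).$$

By Lemma 3.1, each dilation lowers the logarithm of this ratio by at least $1/32$.

(b) By (a), every inner loop is finite. Suppose that a repair never returns. At the end of its stage $j$, we then have $B'\preceq2^{j/2}B$ and $\|E_j\|_{B'}\le4$. Therefore $\|E_j\|_B\le4\cdot2^{j/2}$. Since $\|u\|_B=1$,

$$|\varphi'(b_j)-\varphi'(a_j)|\le4\cdot2^{-j/2}M\|s\|_B^2.$$

Consecutive intervals share an endpoint, and $\varphi'$ is continuous. Their common point $t_*$ thus satisfies

$$\varphi'(t_*)-\varphi'(0)\le\frac{4M\|s\|_B^2}{1-2^{-1/2}}<14M\|s\|_B^2.$$

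The mean slope of $\varphi$ on $[a_j,b_j]$ is nondecreasing in $j$. Hence

$$\varphi'(t_*)\ge\varphi(1)-\varphi(0)=\varphi'(0)+\|e\|_{B^{-1}}.$$

These two inequalities imply (10), contradicting the rejection.

(c) A repair that returns at stage $j$ has made $j$ oracle calls and $d>j/2$ dilations. Together with the rejected step, it costs at most $j+2\le2d+1\le3d$ calls. Now use (a). □

We can now state the main algorithm.

---

**Algorithm 2** A variable metric proximal-Newton method

**0)** The input is $P$, $D$ and $\rho>0$. Let $x_0$ minimize the second-order Taylor polynomial of $f$ at $0$ over $\{\|x\|\le D\}$. Put $N=2$.

**1)** Let $p$ be the least positive number such that

$$p\ge p_{N+1},\qquad\sum_{j\le N}\log^+(p_j/p)\le N. \tag{13}$$

Put $B_0=I+(P^2/p^2-I)^+$ and

$$r=\frac D{\sqrt N},\qquad M=\frac{\rho N^{7/2}}{D^3},\qquad\eta=\frac1{28M},\qquad\Delta=\rho\exp(N). \tag{14}$$

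**2)** Run Algorithm 1 from $x_0$ with these parameters. Implement its step 2 by making trial steps at $z_k$, starting with $B_{k-1}$ and repairing after each rejection, until one is accepted. If a point with zero gradient is met, return it.

**3)** **(3.a)** Abandon the run as soon as one of the following occurs:

- it requires more than $32N$ dilations;
- it requires more than $96N$ calls for rejected steps and repairs;
- it generates $x_k$ with $f(x_k)<\underline f+\rho$.

In that case, double $N$ and return to step 1.

**(3.b)** If the run completes $540N$ iterations without being abandoned, return $x_{540N}$.

---

**Remarks.** 1) The number $p$ exists because (13) defines a nonempty closed set bounded below by $p_1\exp(-N)>0$. The operator $B_0$ is a metric, and

$$\|Ph\|\le p\|h\|_{B_0},\qquad\log\det B_0\le2N. \tag{15}$$

2) Neither the eigenvalues nor the eigenvectors of $Q$ are used. When $P=I$, the method needs no smoothness constants.

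3) An iteration costs more than the single linear system of [10]. It involves the ellipsoid problem, the subproblem (9) and, for a dilation, approximate maximization of a quadratic form. We do not estimate this arithmetic work.

## 4 Complexity analysis

We first show that every output of Algorithm 2 is correct and that a run with $N\ge\mathcal N$ is never abandoned. We then turn to lower bounds. Both parts use the elementary estimates

$$\sum_{j\ge1}\log^+\frac Yj\le Y\quad(Y>0),\qquad\sum_{j\le n}\log\frac nj\ge(n-1)\log2. \tag{16}$$

The first follows by comparison with $\int_0^Y\log(Y/t)\,dt$, and the second from $n^n/n!\ge2^{n-1}$.

**Proposition 4.1** *Under the assumptions of Section 3, the following hold for Algorithm 2:*

(a) *any returned point $x$ satisfies $f(x)-f(\bar x)\le\rho$;*

(b) *a run with $N\ge\mathcal N$ is not abandoned.*

*Proof* (a) A point with zero gradient is a minimizer. Consider instead a completed run, and put $k=540N$. Since it was not abandoned, $f(x_k)\ge\underline f+\rho$. Also, by (11) and (15),

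$$\log\det B_k\le2N+32N\log2\le24.2N.$$

By (14), $r^3/(\eta\rho)=28N^2$. If $f(x_k)-f(\bar x)>\rho$, Theorem 2.1 would give

$$60N\le N+24.2N+4\sqrt{56}\,N+3N+1\le58.2N+1,$$

which is false.

(b) If $p_Nq_N>M$, then (2), (14) and (16) give $\mathcal N\ge\frac72(N-1)\log2>N$, because $N\ge2$. So the number $n$ of indices with $p_jq_j>M$ is less than $N$.

With the convention $p_0=q_0=\infty$, the intermediate value theorem provides $p',q'\in(0,\infty)$ such that

$$p'q'=M,\qquad p_{n+1}\le p'\le p_n,\qquad q_{n+1}\le q'\le q_n.$$

Then

$$\sum_{j\le n}\log\frac{p_j}{p'}+\sum_{j\le n}\log\frac{q_j}{q'}=\sum_{j\le n}\log\frac{p_jq_jD^3}{N^{7/2}\rho}\le\mathcal N\le N.$$

Both sums on the left are nonnegative. Hence $p'$ satisfies (13), so $p\le p'$. Moreover, $K=(Q/q'-I)^+$ has finite rank and satisfies $Q\preceq q'(I+K)$ and $\log\det(I+K)\le N$. Now (1) and (15) imply (12). Lemma 3.2 therefore excludes the first two reasons for abandoning the run.

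The Hessian is $p_1q_1$-Lipschitz, so the Taylor polynomial in step 0 differs from $f$ by at most $p_1q_1D^3/6$ on $\{\|x\|\le D\}$. Using the first term of (2), we obtain

$$f(x_0)-f(\bar x)\le\frac{p_1q_1D^3}3\le\frac{\rho\exp(\mathcal N)}3\le\frac\Delta3.$$

Consequently $f(x_k)\ge f(\bar x)\ge\underline f+2\Delta/3>\underline f+\rho$. This excludes the third reason. □

Let $\mathcal F(P,Q,D)$ be the class of twice continuously differentiable convex functions on $\mathcal H$ that satisfy (1) and have a minimizer of norm at most $D$.

**Theorem 4.1** *Let $P,Q$ be admissible and $D,\rho>0$. For every $f\in\mathcal F(P,Q,D)$, Algorithm 2 with input $(P,D,\rho)$ returns a point $x$ with $f(x)-\min f\le\rho$ after at most*

$$5000\max\Big\{1,\ \sum_{j\ge1}\log^+\frac{p_jq_jD^3}{j^{7/2}\rho}\Big\}$$

*oracle calls.*

*Proof* A run spends at most $1080N$ calls on accepted steps and at most $96N+2$ on the others. It thus uses at most $1177N$ calls. By Proposition 4.1(b), the last value of $N$ is at most $2\max\{1,\mathcal N\}$, so the values of $N$ sum to at most $4\max\{1,\mathcal N\}$. Two more calls are made, at $0$ and $x_0$. Proposition 4.1(a) gives the accuracy. □

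The next corollary follows from Theorem 4.1 and the first estimate in (16).

**Corollary 4.1** *In the setting of Theorem 4.1, suppose that $p_jq_j\le Lj^{-\alpha}$ for all $j$, where $\alpha\ge0$. Then the number of oracle calls is at most*

$$5000\max\Big\{1,\ \Big(\frac72+\alpha\Big)\Big(\frac{LD^3}\rho\Big)^{2/(7+2\alpha)}\Big\}.$$

For the lower bound, we construct functions in which the $j$-th coordinate of a minimizer depends on $m_j$ signs, and each oracle call reveals at most one new sign.

**Proposition 4.2** *There is an absolute constant $C_0\ge1$ with the following property. For any positive integers $n,m_1,\dots,m_n$, there is a family of convex $C^3$ functions $F$ on $\mathbb R^n$ such that:*

(a) *$\|\nabla^2F(\xi)-\nabla^2F(\xi')\|_{\rm tr}\le C_0n^2\|\xi-\xi'\|$ for all $\xi,\xi'$;*

(b) *each $F$ has a minimizer $\bar\xi$ with $|\bar\xi_j|\le32^{m_j}$ for all $j$;*

(c) *every deterministic method that makes fewer than $\sum_jm_j$ oracle calls returns, for some $F$ in the family, a point $\xi$ with $F(\xi)-\min F>1/3$.*

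*Proof* *Construction.* Put $m=\max_jm_j$, $\mu=1/(100n)$ and $J_i=\{j:m_j>m-i\}$ for $1\le i\le m$. A member of the family is specified by choosing, for each stage $i$, an ordering $j_1,j_2,\dots$ of $J_i$ and signs $\sigma_1,\sigma_2,\dots\in\{-1,1\}$.

Let $G^i$ be the smooth maximum, given by Lemma A.1, of the following list. First come the $2n$ functions $\pm2\zeta_j-3$, in a fixed order. They are followed by

$$\sigma_k\zeta_{j_k}-2k\mu,\qquad k=1,\dots,|J_i|. \tag{17}$$

Let $b^i\in\mathbb R^n$ have entry $-\sigma_k$ in position $j_k$, and zeros outside $J_i$.

Fix a convex $C^3$ function $\chi$ with $\chi(t)=\max\{t,0\}$ for $|t|\ge0.1$. The map $(a,b)\mapsto b+\chi(a-b)$ is convex and nondecreasing in both arguments. Its value lies between $\max\{a,b\}$ and $\max\{a,b\}+0.1$. Starting from $g_{m+1}=0$, define the convex $C^3$ functions

$$u_i(\zeta)=-\tfrac12+32^{-3}g_{i+1}\big(32(\zeta-b^i)\big),\qquad g_i=u_i+\chi(G^i-u_i).$$

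Finally, put $F(\xi)=32^{3(m-1)}g_1(32^{1-m}\xi)$.

Lemma A.1(a) gives $2\|\zeta\|_\infty-3\le G^i(\zeta)\le2\|\zeta\|_\infty+0.03$. Downward induction then yields

$$-1\le g_i(\zeta)\le2\|\zeta\|_\infty+1,\qquad-0.51\le u_i(\zeta)\le-0.49+\frac{\|\zeta\|_\infty}{500}.$$

Also, $G^i(\zeta)\le-0.72$ if $\|\zeta-b^i\|_\infty\le1/8$. Comparing $G^i$ with $u_i$, we obtain

$$g_i=G^i\ \text{ near }\zeta\qquad\text{if }\|\zeta\|_\infty\ge4\ \text{ or }\ G^i(\zeta)\ge-0.02, \tag{18}$$

$$g_i=u_i\ \text{ near }\zeta\qquad\text{if }\|\zeta-b^i\|_\infty\le1/8. \tag{19}$$

(a) We bound the trace norm of the derivative of $\nabla^2g_i$ in a unit direction, at a point $\zeta$. In the case (19), this derivative equals that of $\nabla^2g_{i+1}$ at $32(\zeta-b^i)$.

Otherwise $\|32(\zeta-b^i)\|_\infty>4$. By (18), we may then replace $g_{i+1}$ locally by $G^{i+1}$, or by $0$ if $i=m$. The chain rule and Lemma A.1(c) give a bound $C_0n^2$ with $C_0$ absolute.

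Downward induction gives the same bound everywhere for every $g_i$. The scaling that defines $F$ preserves third derivatives.

(b) Put $\bar\zeta^{m+1}=0$ and $\bar\zeta^i=b^i+\bar\zeta^{i+1}/32$. Then $\|\bar\zeta^i-b^i\|_\infty\le1/31$. Since $g_i\ge u_i$, (19) and induction show that $\bar\zeta^i$ minimizes both functions and that their minima agree. In particular, $\min g_m=-1/2$ and

$$g_i(\zeta)-\min g_i\ge32^{-3}\big[g_{i+1}(32(\zeta-b^i))-\min g_{i+1}\big]. \tag{20}$$

The point $\bar\xi=\sum_i32^{m-i}b^i$ minimizes $F$, and $|\bar\xi_j|\le\sum_{l=0}^{m_j-1}32^l\le32^{m_j}$.

(c) Append the output to the queries, repeating it if necessary, so that there are exactly $\sum_jm_j=\sum_i|J_i|$ queries. Divide them into consecutive stages of lengths $|J_1|,\dots,|J_m|$. To a query $\xi$, associate

$$\zeta^1=32^{1-m}\xi,\qquad\zeta^{i+1}=32(\zeta^i-b^i).$$

The point $\zeta^i$ is determined once the stages before $i$ are complete.

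At the $k$-th query of stage $i$, choose $j_k$ to maximize $|\zeta^i_j|$ among the indices of $J_i$ not yet used in this stage. Choose $\sigma_k$ so that $\sigma_k\zeta^i_{j_k}=|\zeta^i_{j_k}|$.

At $\zeta^i$, the $k$-th function in (17) exceeds the $l$-th by at least $2(l-k)\mu$ for every $l>k$, whatever is chosen later. By Lemma A.1(b), the germ of $G^i$ at $\zeta^i$ does not depend on later choices. Moreover, $G^i(\zeta^i)\ge-2n\mu=-0.02$. By (18), the germ of $g_i$ at $\zeta^i$, and hence that of $F$ at $\xi$, is therefore already determined.

Thus all the answers are consistent with the final function. The output is a query of stage $m$, so it satisfies $g_m(\zeta^m)-\min g_m\ge0.48$. Iterating (20) gives $F(\xi)-\min F\ge0.48$. □

Let $\operatorname{Comp}(P,Q,D,\rho)$ be the least $k$ such that some deterministic method, using at most $k$ oracle calls, returns a $\rho$-minimizer of every $f\in\mathcal F(P,Q,D)$. The method may know all four parameters and may query anywhere in $\mathcal H$.

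**Theorem 4.2** *There is an absolute constant $c_0>0$ such that, for every admissible $P$ and all $D,\rho>0$,*

$$c_0\,\mathcal N-1\le\operatorname{Comp}(P,P^2,D,\rho)\le5000\max\{1,\mathcal N\},\qquad\text{where }\ \mathcal N=\sum_{j\ge1}\log^+\frac{p_j^3D^3}{j^{7/2}\rho}.$$

*Proof* The upper bound is Theorem 4.1. Put $C_1=3\cdot32^3C_0$. Let $n$ be the largest index with $p_n^3D^3/(n^{7/2}\rho)\ge C_1$, or $n=0$ if there is none. By (16),

$$\sum_{j>n}\log^+\frac{p_j^3D^3}{j^{7/2}\rho}\le\sum_{j\ge1}\log^+\Big[C_1\Big(\frac{n+1}j\Big)^{7/2}\Big]\le\frac72C_1^{2/7}(n+1). \tag{21}$$

This settles the case $n=0$ if $c_0$ is small enough.

For $n\ge1$, put

$$\beta=(3\rho C_0n^2)^{-1/3},\qquad m_j=\Big\lfloor\log_{32}\frac{\beta p_jD}{\sqrt n}\Big\rfloor\quad(j\le n).$$

The choice of $n$ gives $m_j\ge1$. Take orthonormal eigenvectors $e_1,\dots,e_n$ of $P$ for $p_1,\dots,p_n$, and let $Wx=(p_j\langle e_j,x\rangle)_{j\le n}$. For $F$ in the family of Proposition 4.2, define

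$$f(x)=3\rho\,F(\beta Wx). \tag{22}$$

Since $\|Wx\|\le\|Px\|$, part (a) of that proposition gives (1) with $Q=P^2$. By part (b), the minimizer $\sum_j\bar\xi_je_j/(\beta p_j)$ has $n$ coordinates of size at most $D/\sqrt n$. Hence $f\in\mathcal F(P,P^2,D)$.

An oracle call for $f$ can be answered by one call for $F$. Part (c) therefore gives

$$\operatorname{Comp}(P,P^2,D,\rho)\ge\sum_{j\le n}m_j.$$

For $j\le n$ we have $p_j^3D^3/(n^{7/2}\rho)\le C_132^{3m_j}$. Using (16) again,

$$\sum_{j\le n}\log^+\frac{p_j^3D^3}{j^{7/2}\rho}\le3\log32\sum_{j\le n}m_j+n\log C_1+\frac72n.$$

Since $n\le\sum_jm_j$, this inequality and (21) bound $\mathcal N$ by an absolute multiple of $\sum_jm_j$. □

**Corollary 4.2** *The following statements concern deterministic methods and convex functions with a minimizer of norm at most $D$. Orders of growth are understood up to absolute multiplicative and additive constants.*

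(a) *For $L$-Lipschitz Hessians on $\mathbb R^n$, the oracle complexity has order*

$$n\log\Big(1+\frac1n\Big(\frac{LD^3}\rho\Big)^{2/7}\Big).$$

(b) *Let $P=I$, let $Q$ be admissible, and put $\mathcal M=\max_{n\ge1}n\log^+\big(q_nD^3/(n^{7/2}\rho)\big)$. Then*

$$\operatorname{Comp}(I,Q,D,\rho)\ge c_0\mathcal M-1,\qquad\mathcal N\le\mathcal M\big(1+\log(2\mathcal M+2)\big).$$

*Thus Algorithm 2 is within a logarithmic factor of the best method that knows $Q$.*

(c) *If $\dim\mathcal H=\infty$, the class defined by $\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm tr}\le L\|x-y\|$ has oracle complexity of order $(LD^3/\rho)^{2/7}$.*

*Proof* (a) Apply Theorem 4.2 with $P=L^{1/3}I$, and put $Y=(LD^3/\rho)^{2/7}$. The case $Y<1$ is immediate. Otherwise, with $l=\min\{n,\lfloor Y\rfloor\}$,

$$\tfrac27\mathcal N=l\log(Y/l)+\sum_{j\le l}\log(l/j).$$

By (16), the last sum lies between $(l-1)\log2$ and $l$. This gives the stated order both for $Y\le n$ and for $Y>n$.

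(b) Let $\Pi_n$ be the orthogonal projection onto the span of $n$ leading eigenvectors of $Q$, where $q_n>0$, and put $A=q_n^{1/3}\Pi_n$. Then $\mathcal F(A,A^2,D)\subset\mathcal F(I,Q,D)$, and Theorem 4.2 gives the first inequality.

The $j$-th term of $\mathcal N$ is at most $\mathcal M/j$. For $l=\lfloor\mathcal M\rfloor+1$, the $l$-th term is less than $1$. The terms with $j\ge2l$ therefore vanish, because $\frac72\log2>1$. Summing proves the second inequality.

(c) This class is contained in $\mathcal F(P,P^2,D)$ for $P=L^{1/3}I$. By Proposition 4.2(a), it contains the corresponding functions (22). Both bounds of Theorem 4.2 thus apply, and (16) gives the order of $\mathcal N$. □

**Remarks.** 1) The logarithmic gap in (b) disappears for $q_j=Lj^{-\alpha}$. Indeed, if $Y=(LD^3/\rho)^{2/(7+2\alpha)}\ge2$, taking $n=\lfloor Y/2\rfloor$ shows that $\mathcal M$ has the order of the bound in Corollary 4.1. 2) We have not determined whether the bound of Theorem 4.2 can be attained without knowing $P$, and we prove no lower bound for randomized methods.

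## A Appendix

### A.1 A smooth maximum

**Lemma A.1** *Let $\mu=1/(100n)$. To each list $\ell_1,\dots,\ell_d$ of at most $3n$ affine functions on $\mathbb R^n$ with $\|\nabla\ell_k\|\le2$, one can associate a convex $C^3$ function $G$ with the following properties:*

(a) *$\max_k\ell_k\le G\le\max_k\ell_k+0.03$;*

(b) *if $\ell_k(\zeta)\ge\ell_l(\zeta)+2(l-k)\mu$ for all $l>k$, then $G$ agrees near $\zeta$ with the function associated with $\ell_1,\dots,\ell_k$;*

(c) *for an absolute constant $C$ and all unit vectors $h$,*

$$\|\nabla G\|\le2,\qquad\|\nabla^2G\|_{\rm tr}\le Cn,\qquad\|\partial_h\nabla^2G\|_{\rm tr}\le Cn^2.$$

*Proof* Choose a smooth, positive, nondecreasing function $\phi'$ that equals $1$ on $[1,\infty)$, is a multiple of $\exp(t)$ on $(-\infty,0]$, and satisfies $\int_{-\infty}^1\phi'=1$. Let $\phi(t)=\int_{-\infty}^t\phi'$. For an absolute constant $\kappa$,

$$\max\{t,0\}\le\phi(t)\le\max\{t,1\},\qquad0\le\phi''\le\kappa\phi',\qquad|\phi'''|\le\kappa\phi'.$$

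Define

$$G_d=\ell_d,\qquad G_k=G_{k+1}+\mu\,\phi\Big(\frac{\ell_k-G_{k+1}}\mu\Big),\qquad G=G_1.$$

The map $(a,b)\mapsto b+\mu\phi((a-b)/\mu)$ is convex and nondecreasing in both arguments. Its value lies between $\max\{a,b\}$ and $\max\{a,b+\mu\}$. Hence each $G_k$ is convex, and

$$\max_{l\ge k}\ell_l\le G_k\le\max_{l\ge k}\big(\ell_l+(l-k)\mu\big).$$

This proves (a). Under the hypothesis of (b), with $k<d$, it also gives $G_{k+1}(\zeta)\le\ell_k(\zeta)-2\mu$. Thus $G_k=\ell_k$ near $\zeta$, which proves (b).

For (c), write $a=\nabla\ell_k-\nabla G_{k+1}$ and $H=\nabla^2G_{k+1}$. Differentiation gives

$$\nabla G_k=(1-\phi')\nabla G_{k+1}+\phi'\nabla\ell_k,\qquad\nabla^2G_k=(1-\phi')H+\frac{\phi''}\mu\,a\otimes a,$$

$$\partial_h\nabla^2G_k=(1-\phi')\,\partial_hH-\frac{\phi''}\mu\big(\langle a,h\rangle H+Hh\otimes a+a\otimes Hh\big)+\frac{\phi'''}{\mu^2}\langle a,h\rangle\,a\otimes a.$$

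In each identity, the previous derivative has weight $1-\phi'$, and the remaining terms are bounded by a multiple of $\phi'$. Downward induction gives successively $\|\nabla G_k\|\le2$, so that $\|a\|\le4$, and

$$\|\nabla^2G_k\|_{\rm tr}\le\frac{16\kappa}\mu,\qquad\|\partial_h\nabla^2G_k\|_{\rm tr}\le\frac{192\kappa^2+64\kappa}{\mu^2}.\qquad\square$$

### A.2 Proofs for Section 2

**Proof of Lemma 2.1.** Let $S,S'$ be the operators of the two ellipsoids. Put

$$R=S^{1/2},\qquad T=(R^{-1}S'R^{-1})^{1/2},\qquad d=w'-w,\qquad\bar w=\frac{w+w'}2.$$

Then $T-I$ has finite rank and $\mathcal E'=w'+RT\mathbb B$. The geometric mean of $\det(S/r^2)$ and $\det(S'/r^2)$ is $\det(RTR/r^2)$. We consider two ellipsoids centered at $\bar w$.

The first has operator $S_1=R\big((I+T)/2\big)^2R$. It lies in $(\mathcal E+\mathcal E')/2\subset\Omega$. Since $S_1\preceq(S+S')/2$, the first two terms of (4) are at most their averages over $\mathcal E$ and $\mathcal E'$. If $\theta_i$ are the eigenvalues of $T$ other than $1$, then

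$$\frac{\det(S_1/r^2)}{\det(RTR/r^2)}=\prod_i\frac{(1+\theta_i)^2}{4\theta_i}\ge1.$$

This proves the first assertion. If some $\theta_i\le1/2$, the product is at least $9/8$, and the second assertion follows too.

Suppose now that $T\succeq I/2$ and $w\notin\operatorname{int}\mathcal E'$. Take $S_2=RTR+\frac14d\otimes d$. For an inequality $\langle a,\cdot\rangle\le b$ defining $\Omega$, put $\beta=b-\langle a,\bar w\rangle$ and $\gamma=\langle a,d\rangle/2$. By (3),

$$\beta+\gamma\ge\|Ra\|,\qquad\beta-\gamma\ge\|TRa\|.$$

Thus $\beta\ge0$ and $\beta^2\ge\langle RTRa,a\rangle+\gamma^2=\langle S_2a,a\rangle$. So the second ellipsoid also lies in $\Omega$.

We have $RTR\preceq(S+S')/2$, and the $\mathcal H$-components $c,c'$ of the centers satisfy

$$\Big\|\frac{c+c'}2\Big\|^2+\frac14\|c'-c\|^2=\frac{\|c\|^2+\|c'\|^2}2.$$

Hence the sum of the first two terms of (4) is again at most its average.

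Finally, $\xi=(RT)^{-1}d$ has norm at least $1$, because $w\notin\operatorname{int}\mathcal E'$. Therefore

$$\frac{\det(S_2/r^2)}{\det(RTR/r^2)}=1+\frac14\langle T\xi,\xi\rangle\ge\frac98.\qquad\square$$

**Proof of Lemma 2.2.** We use two standard facts about a positive definite matrix $X$. Its determinant is at most the product of the determinants of two complementary diagonal blocks (Fischer's inequality), and $\operatorname{tr}(X-I)\ge\log\det X$.

Let $V=\operatorname{span}\{v_1,\dots,v_k\}$. All the constraint normals of $\Omega_k$ lie in $V\times\mathbb R$. Given a feasible ellipsoid, project its center onto this space. Replace $S$ by the direct sum of its compression to $V\times\mathbb R$ and $r^2I$ on $V^\perp$. Feasibility is preserved by (3), and the two facts show that $\Psi_k$ does not increase. The problem is thus finite-dimensional.

For small $\varepsilon>0$, the point $(x_k,f(x_k)-\varepsilon)$ satisfies every constraint strictly. This follows from $f(x_k)>\underline f$, the subgradient inequality and $v_i\ne0$. Taking this center and $S$ small on $V\times\mathbb R$ gives a feasible ellipsoid.

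For any feasible ellipsoid, the diagonal entry of $S$ in the $\mathbb R$-direction is at most $\Delta^2/4$, and $0<f(x_k)-t\le\Delta$. With $X=S_{\mathcal H}/r^2$, Fischer's inequality gives

$$\Psi_k\ge\frac{\|c\|^2}{r^2}+\big[\operatorname{tr}(X-I)-\log\det X\big]-2\log\frac\Delta{2r}+\omega(\Delta).$$

This proves the bound on $\psi_0$. It also shows that $w$ and $S$ are bounded on sublevel sets of the finite-dimensional problem. By the definition of $\Psi_k$, both $\det(S/r^2)$ and $f(x_k)-t$ are then bounded away from zero on these sets. They are therefore compact, and the minimum is attained. □

**Proof of Proposition 2.1.** Let $\mathcal E$ be the ellipsoid chosen in step 1. Let $\mathcal E'\subset\Omega_k$ minimize $\Psi_k$, with center $(c',t')$. Both lie in $\Omega_{k-1}$. We omit the index $k$ from the quantities computed in steps 1 and 2.

Suppose first that (3.b) is executed. Put $\sigma=\|s\|_B$ and $\ell(u)=f(y)+\langle v,u-y\rangle$. The first inequality in (6) gives

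$$\langle v,z-y\rangle\ge\frac{\sigma^2}{2\lambda},\qquad\|v\|_{B^{-1}}\le\frac{3\sigma}{2\lambda}.$$

Since $\ell\le f$ and the test in (3.a) failed,

$$(1-\tau)f(x_{k-1})+\tau\ell(c)\ge\ell(z)\ge f(x_{k-1})-\frac{\tau\delta}2+\frac{\sigma^2}{2\lambda}.$$

Using $t=f(x_{k-1})-\delta$, we obtain

$$\ell(c)-r\|v\|_{B^{-1}}-t\ \ge\ \frac\delta2-\frac{3r\sigma^2-\sigma^3/\tau}{2\lambda\sigma}\ \ge\ \frac\delta2-\frac{2r^3\tau^2}\eta\ \ge\ 0.$$

The second inequality uses $\max_{\sigma\ge0}(3r\sigma^2-\sigma^3/\tau)=4r^3\tau^2$ and $\lambda\sigma\ge\eta$. The third uses $\Gamma\tau^2\le\delta$.

By (7), the center of $\mathcal E$ is not interior to $\Omega_k$, and hence not interior to $\mathcal E'$. Here $\Psi_k=\Psi_{k-1}$, so Lemma 2.1 and the convexity of $\omega$ give

$$\psi_{k-1}\le\tfrac12(\psi_{k-1}+\psi_k)-\log(9/8).$$

This implies the claim.

Suppose now that (3.a) is executed, and put $\delta'=f(x_{k-1})-t'$. Since $\omega$ is convex and decreasing,

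$$\psi_k=\Psi_k(\mathcal E')\ge\Psi_{k-1}(\mathcal E')+\frac{\tau\delta}2|\omega'(\delta')|. \tag{23}$$

By (5), $\tau\delta|\omega'(\delta)|=1$. If $\delta'\le2\delta$, then $|\omega'(\delta')|\ge2^{-3/2}|\omega'(\delta)|$, and (23) gives $\psi_k\ge\psi_{k-1}+2^{-5/2}$.

If $\delta'>2\delta$, the logarithmic part of $\omega$ gives

$$\frac{\omega(\delta)+\omega(\delta')}2-\omega\Big(\frac{\delta+\delta'}2\Big)\ge\log\frac{\delta+\delta'}{2\sqrt{\delta\delta'}}\ge\frac12\log\frac98.$$

The first assertion of Lemma 2.1 and the optimality of $\mathcal E$ then imply $\Psi_{k-1}(\mathcal E')\ge\psi_{k-1}+\log(9/8)$. By (23), the same lower bound holds for $\psi_k$. Both $2^{-5/2}$ and $\log(9/8)$ exceed $1/9$. □

**Proof of Theorem 2.1.** Consider the ellipsoid with center $(\bar x,f(x_k)-\rho/2)$ and operator $r^2B_k^{-1}\oplus(\rho/2)^2$. Each of its points $(u,t)$ satisfies

$$\|u-\bar x\|_{B_k}\le r,\qquad\max\{f(\bar x),\underline f\}\le t\le f(x_k).$$

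For $i\le k$ we have $B_i\preceq B_k$, so

$$f(y_i)+\langle v_i,u-y_i\rangle-r\|v_i\|_{B_i^{-1}}\le f(y_i)+\langle v_i,\bar x-y_i\rangle\le f(\bar x)\le t.$$

The ellipsoid therefore lies in $\Omega_k$. Since $\operatorname{tr}(B_k^{-1}-I)\le0$,

$$\psi_k\le\frac{\|\bar x\|^2}{r^2}+\log\det B_k-2\log\frac\rho{2r}+\omega(\rho/2).$$

On the other hand, Lemma 2.2 and Proposition 2.1 give

$$\psi_k\ge\frac k9+\omega(\Delta)-2\log\frac\Delta{2r}.$$

Combining these inequalities with

$$\omega(\rho/2)-\omega(\Delta)\le4\sqrt{\frac{2r^3}{\eta\rho}}+\log\frac{2\Delta}\rho$$

proves (8). □
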